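# Uniform Superlinear Convergence of Newton-type Methods for Tame Generalized Equations under an Error Bound or under Convexity Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P$ be a set of parameters, let $f:P\times\mathbb R^n\to\mathbb R^m$, and let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph. We study the number of evaluations needed to solve
$$0\in f(p,x)+F(x)\tag{1}$$
uniformly in $p$, when the data are tame, for instance semialgebraic or globally subanalytic.

Suppose first that $F$ is tame and that, uniformly in $p$, the derivative $D_xf$ is bounded and Lipschitz in $x$ and a local error bound holds. From a starting point with small residual, a Newton-type method comes within $\varepsilon$ of a solution after $O(\log\log(1/\varepsilon))$ evaluations of $f$, $D_xf$ and a nearest point of the graph of $F$. Solutions need not be isolated, and this order is optimal for deterministic methods.

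Suppose instead that (1) has convex residual functions that belong to a tame family and are uniformly bounded on a given ball. A second method minimizes the residual over that ball to within $\varepsilon$ after $O((\log\log(1/\varepsilon))^2)$ evaluations of the residual and a subgradient, with no regularity condition. The constants depend on the dimension and on the family, and only evaluations are counted.

**Key–Words:** Parametric generalized equations, Newton-type methods, Lipschitz-like mappings, Semilocal convergence, Degenerate convex problems, O-minimal structures.

**AMS(MOS) Subject Classifications:** 49J53, 65K10, 90C25, 03C64.

## 1 Introduction

The subject of this paper is the cost of finding a point of
$$S(p):=\{x\in\mathbb R^n:0\in f(p,x)+F(x)\}.$$
Equations, conic constraint systems and variational inequalities all have this form.

The extended Newton-type method of Rashid [15] linearizes $f(p,\cdot)$ and takes a step of nearly least norm among the solutions of the resulting generalized equation. As in Dontchev [6] and Dontchev and Rockafellar [7], the aim is fast convergence for all $p$ near a reference value, under a Lipschitz-like property of the inverse mapping. This leaves two questions. Since $F$ is not linearized, one step is the whole problem when $f(p,\cdot)$ is affine. Does uniformly fast convergence survive if $F$ is known only through evaluations? And can anything be saved when regularity fails?

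Methods that also linearize the nonsmooth part rest on semismoothness, which tame mappings possess [3]. The method of Gfrerer and Outrata [12] converges superlinearly to isolated regular solutions, and Roubal [17] has given a semilocal theorem for it. Nonisolated solutions are treated in [4, 11, 13] under error bounds, combined with smoothness or with approximation conditions that are uniform along the solution set.

Semismoothness itself is not uniform. At the point $(a,a)$ of the graph of $|x|$, it holds only at distances below a multiple of $a>0$. Thus the region of fast convergence can shrink to a point as $p$ varies. For convex problems without an error bound, the general guarantee for methods based on evaluations is the $O(\log(1/\varepsilon))$ bound of cutting-plane methods [14]. Renegar's algorithm [16] has doubly logarithmic dependence on $\varepsilon$, but it needs an explicit polynomial description of the problem.

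To describe our first method, put
$$h_p(x):=(x,-f(p,x)),\qquad \varphi_p(x):=\operatorname{dist}(h_p(x),\operatorname{gph}F).\tag{2}$$
The zero set of $\varphi_p$ is $S(p)$. An *evaluation* at $y$ returns $f(p,y)$, $D_xf(p,y)$ and a point $\pi\in\operatorname{gph}F$ nearest to $h_p(y)$. If $\varphi_p(y)>0$, it gives
$$\nu:=\frac{h_p(y)-\pi}{\varphi_p(y)},\qquad g:=Dh_p(y)^T\nu,\qquad \ell_y(x):=\varphi_p(y)+\langle g,x-y\rangle.\tag{3}$$
The method uses constants $K,\bar Q$ and a descent procedure, all specified in Section 3.1. In the Lipschitz-like case this procedure consists of a fixed number of gradient steps.

**Algorithm 1** (Newton-type method with stored linearizations)

Step 1. Select $x_0$, and put $Q:=\bar Q$ and $k:=0$.

Step 2. Put $r:=\varphi_p(x_k)$. If $r=0$, stop. Otherwise put $y_1:=x_k$ and $i:=1$.

Step 3. Form
$$\mathcal D:=\{d:\|d\|\le 2Kr,\ |\ell_{y_j}(x_k+d)|\le Q^{-3(n+2)}r\ \text{ for } j\le i\}.$$
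If $\mathcal D=\emptyset$, go to Step 5. Otherwise choose $d\in\mathcal D$, for example of least norm, and put $y_{i+1}:=x_k+d$.

Step 4. If $\varphi_p(y_{i+1})>r/Q$, increase $i$ by one and go to Step 3. Otherwise (*success*) put $x_{k+1}:=y_{i+1}$ and $Q:=Q^2$, and go to Step 6.

Step 5. (*Failure*) Obtain $x_{k+1}$ from $x_k$ by the descent procedure, and put $Q:=\max\{\bar Q,\sqrt Q\}$.

Step 6. Increase $k$ by one and go to Step 2.

Theorem 10 answers the first question. For tame $F$, under uniform smoothness of $f$ and a uniform error bound, Algorithm 1 needs $O(\log\log(1/\varepsilon))$ evaluations, uniformly in $p$.

Theorem 16, our main result, answers the second question for convex problems. One method, depending only on $n$, minimizes the members of any tame family of normalized convex functions over a ball in $O((\log\log(1/\varepsilon))^2)$ evaluations. It needs no smoothness, growth condition or uniqueness, and it does not know the optimal value. To our knowledge, no superlinear bound for a method based on evaluations was available in this generality.

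Both proofs show that a tame problem is nearly self-similar away from a bounded number of scales. Analogous counts of exceptional scales occur in geometric analysis [5]. The rule of squaring $Q$ or taking its root comes from Abbott [1], and Lemma 7 adapts a Newton test of Sagraloff and Mehlhorn [18]. Accumulating linearizations until a rank argument forces progress is an idea of Charisopoulos and Davis [4]. Affine rescaling of convex bodies goes back to Benzécri [2]. Lemma 14 is a nonsmooth, parameter-uniform relative of the weighted homogeneity found by Schulz [19] for convex functions of finite type.

Section 2 contains the tools. Section 3 analyzes the two methods, and Section 4 discusses the limits of the results.

## 2 Notations and Preliminary results

Norms of vectors are Euclidean. We write $\mathbb B_r(x)$ for a closed ball and $\mathbb B$ for the closed unit ball. Throughout, $0<\varepsilon<10^{-2}$. The *logarithmic measure* of $E\subset(0,\infty)$ is $\mathcal L(E):=\int_E dt/t$.

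A vector $\nu$ is a *proximal normal* to a closed set $\Gamma$ at $\pi\in\Gamma$ if, for some $c$, we have $\langle\nu,w-\pi\rangle\le c\|w-\pi\|^2$ for all $w\in\Gamma$. The vector $\nu$ in (3) is a unit proximal normal.

A mapping $G$ is *Lipschitz-like* around $(\bar y,\bar x)\in\operatorname{gph}G$ with constant $\mu$ if, for all $y,y'$ near $\bar y$ and all $x\in G(y)$ near $\bar x$, some $x'\in G(y')$ satisfies $\|x'-x\|\le\mu\|y'-y\|$.

**Definition 1** *Fix a polynomially bounded o-minimal structure on the real field, such as the semialgebraic or the globally subanalytic sets. Its sets, and the mappings whose graphs belong to it, are called tame. A family indexed by a finite-dimensional parameter $q$ is tame if it is tame jointly in $q$ and the other variables.*

We use the following facts. For (T1)–(T3) see [8]; (T4) is the preparation theorem of [9].

- **(T1)** Sets defined from tame sets by first-order formulas are tame. A tame family of nonempty sets has a tame selection.
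- **(T2)** The members of a tame family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals. In a tame family of real functions of one variable, each domain splits into a bounded number of points and of open intervals on which the function is $C^1$ and monotone.
- **(T3)** A tame real function of $Q$ is bounded by a power of $Q$ for large $Q$.
- **(T4)** The domain of a tame real function of $(q,t)$, $t\in\mathbb R$, is a finite union of tame sets on each of which the function equals $a(q)|t-\theta(q)|^\alpha v(q,t)$. Here $\alpha$ is a constant, $a,\theta,v$ are tame, and $1/2\le v\le3/2$.

**Definition 2** *A tame family of sets $E(q,Q)\subset(0,\infty)$, where $Q\ge\bar Q\ge2$, is sparse if $\sup_q\mathcal L(E(q,Q))<\infty$ for every $Q$.*

**Lemma 3** *Let $u(q,t)$, $t>0$, be a tame mapping into a bounded subset of a Euclidean space. Let $\eta>0$ and $0<\theta<1$. The set of $t$ for which $u(q,\cdot)$ oscillates by more than $\eta$ on $[\theta t,t/\theta]$ has logarithmic measure bounded independently of $q$.*

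**Proof:** By (T2), the total variation of $u(q,\cdot)$ is at most a constant $M$. Let $v(t)$ be the variation on $(0,t]$. The oscillation is at most $v(t/\theta)-v(\theta t)$, whose integral against $dt/t$ is at most $2M\log(1/\theta)$. Chebyshev's inequality gives the result. ∎

Sparseness is a qualitative property. The next lemma turns it into a rate.

**Lemma 4** *Let $E(q,Q)$ be sparse and let $0<c\le1$. Consider finite or infinite sequences $r_k,Q_k$ with $r_0>0$ and $Q_0=\bar Q$, stopped if $r_k=0$. Suppose that, for one fixed $q$, each step is of one of two kinds:*

- *success: $0\le r_{k+1}\le Q_k^{-c}r_k$ and $Q_{k+1}=Q_k^2$;*
- *failure: $r_k\in E(q,Q_k)$, $0\le r_{k+1}\le\frac23r_k$ and $Q_{k+1}=\max\{\bar Q,\sqrt{Q_k}\}$.*

*Then at most $C\log\log(1/\varepsilon)$ indices satisfy $r_k>\varepsilon r_0$, and $\log Q_k\le C\log(1/\varepsilon)$ for these indices. The constant $C$ depends only on the family, $\bar Q$ and $c$.*

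**Proof:** Let $R(Q)$ be the supremum of $1$ and of all ratios $t'/t$ with $[t,t']\subset E(q,Q)$ for some $q$. It is finite by sparseness and tame by (T1). By (T2) and (T3) there is $M$ such that, at every level $Q=\bar Q^{2^j}$, each $E(q,Q)$ is a union of at most $M$ intervals of logarithmic length at most $M\log Q$.

Between two failures at a level $Q>\bar Q$ there is a success at level $\sqrt Q$. The corresponding values of $\log r_k$ therefore differ by at least $\frac c2\log Q$. At level $\bar Q$ they differ by at least $\log\frac32$. Hence the number of failures at each level is bounded independently of the level. Two successes at level $Q$ are separated by a failure at level $Q^2$, so the same holds for successes.

If $r_k>\varepsilon r_0$ and $Q_k>\bar Q$, an earlier success at level $\sqrt{Q_k}$ gives $Q_k^{-c/2}>\varepsilon$. This bounds $\log Q_k$ and shows that only $O(\log\log(1/\varepsilon))$ levels occur. ∎

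**Lemma 5** *Let $Q\ge k\ge2$. Suppose that a $k\times k$ matrix satisfies $|a_{ij}|\le Q$ for all $i,j$, $|a_{ii}|\ge1/Q$ for all $i$, and $|a_{ij}|\le Q^{-3k}$ for $i>j$. Then it is nonsingular.*

**Proof:** Every permutation other than the identity uses an entry below the diagonal. So the determinant has modulus at least $Q^{-k}-k!\,Q^{-2k-1}>0$. ∎

**Lemma 6** *Let $(\Gamma_q)$ be a tame family of closed sets and let $\delta>0$. Let $T(q,w)$ be the set of $t>0$ for which there are $\pi\in\Gamma_q$ and a unit proximal normal $\nu$ at $\pi$ with*
$$\|\pi-w\|=t,\qquad|\langle\nu,\pi-w\rangle|>\delta t.$$
*Then $\mathcal L(T(q,w))$ and the number of components of $T(q,w)$ are bounded independently of $(q,w)$.*

**Proof:** The family is tame, so (T2) bounds the number of components. Choose $\pi(t)$ and $\nu(t)$ tamely in $(q,w,t)$, and put $e(t):=(\pi(t)-w)/t$. Since $\|e\|=1$, (T2) gives $\int_T\|e'\|\,dt\le M$, with $M$ independent of $(q,w)$.

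At all but finitely many $t\in T$, the curve $\pi$ is defined on both sides of $t$ and is differentiable. As it lies in $\Gamma_q$, we have $\langle\nu,\pi'\rangle=0$ there. Now $\pi'=e+te'$ gives $\delta<|\langle\nu,e\rangle|\le t\|e'\|$. Thus $\mathcal L(T)\le M/\delta$. ∎

The last lemma of this section treats convex equations in one variable. A *bracket* for $\psi:\mathbb R\to\mathbb R$ is an interval $[\alpha,\beta]$ with $\alpha<\beta$ and $\psi(\alpha)\le0<\psi(\beta)$.

**Lemma 7** *There is a procedure, using values and arbitrary subgradients, with the following property. For every tame family of convex functions $\psi_q:\mathbb R\to\mathbb R$ with bracket $[0,1]$, it finds a bracket in $[0,1]$ of length at most $\varepsilon$ in at most $C\log\log(1/\varepsilon)$ evaluations. The constant $C$ does not depend on $q$.*

**Proof:** Start with $Q=\bar Q=2$. Given a bracket $[\alpha,\beta]$ of length $r$, evaluate $\psi=\psi_q$ at $s_i:=\beta+ir$, $i=1,2$. The subgradients $g_i$ obtained there are positive. Put
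$$u_i:=\frac{\psi(s_i)}{g_i},\qquad \hat s:=s_1-\frac{r\,u_1}{u_2-u_1}.$$
If $\hat s$ is defined and $[\alpha,\beta]\cap[\hat s-\frac r{2Q},\hat s+\frac r{2Q}]$ is a bracket, accept it and square $Q$. Otherwise bisect the old bracket and replace $Q$ by $\max\{2,\sqrt Q\}$.

Let $E(q,Q)$ be the set of $r$ for which this trial fails for some bracket of length $r$ and some subgradients. This family is tame. By Lemma 4 it suffices to show that it is sparse.

Let $s^*$ be the largest zero of $\psi$. For $t>0$ put $\chi(t):=\psi(s^*+t)$ and $\rho(t):=\chi(t)/(t\chi'_+(t))$. Convexity gives $0<\rho\le1$.

Apply (T4) to $\chi$, and let $M-1$ be the largest modulus of the exponents. Suppose that $[t,t']$ lies in one piece and misses $(|\theta(q)|/2,2|\theta(q)|)$. Then $\chi(t')/\chi(t)\le3(3t'/t)^{M-1}$. If also $\rho<1/M$ on $[t,t']$, integration gives $\chi(t')/\chi(t)\ge(t'/t)^M$, and so $t'/t\le3^M$. By (T2), the set $\{\rho<1/M\}$ therefore has uniformly bounded logarithmic measure.

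Fix $\eta>0$. By Lemma 3, for all $r$ outside a set of uniformly bounded logarithmic measure, $\rho(r)\ge1/M$ and $\rho$ oscillates by at most $\eta$ on $[r/4,4r]$. For such $r$ we have $s_i-s^*\in(r,3r]$ and
$$u_i=\rho_i(s_i-s^*),\qquad|\rho_i-\rho(r)|\le\eta.$$
This holds for every subgradient, since a subgradient lies between the one-sided limits of $\chi'_+$. If $\eta$ is small in terms of $M$ and $Q$, then $|\hat s-s^*|<r/(2Q)$ and the trial succeeds. ∎

## 3 Convergence analysis of the Newton-type methods

### 3.1 Error bounds and Lipschitz-like mappings

In this subsection $\varphi_p$ is given by (2) and $U$ is a closed ball. We assume that, for some $L\ge1$ independent of $p$,
$$\|Dh_p(x)\|\le L,\qquad\|Dh_p(x)-Dh_p(x')\|\le L\|x-x'\|\qquad(x,x'\in U).\tag{4}$$
The set $P$ is arbitrary, and $f$ need not be tame.

**Definition 8** *A descent procedure with constant $K\ge1$ takes any $x$ with $0<\varphi_p(x)\le1$ and $\mathbb B_{K\varphi_p(x)}(x)\subset U$. In at most $K$ evaluations it returns $x^+$ with*
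$$\|x^+-x\|\le K\varphi_p(x),\qquad\varphi_p(x^+)\le\varphi_p(x)/4.$$

**Lemma 9** *Assume (4).*

*(a) If the error bound $\operatorname{dist}(x,S(p))\le\kappa\varphi_p(x)$ holds on $U$, there is a descent procedure whose constant depends only on $n$, $L$ and $\kappa$.*

*(b) Let $P$ be a metric space and let $\bar x\in S(\bar p)\cap\operatorname{int}U$. Suppose that $f$ and $D_xf$ are continuous and that $(f(\bar p,\cdot)+F)^{-1}$ is Lipschitz-like around $(0,\bar x)$. After $U$ is replaced by a smaller ball centered at $\bar x$, a fixed number of steps*
$$x\mapsto x-\varphi_p(x)g/(2L^2),$$
*with $g$ computed at $x$ by (3), is a descent procedure for all $p$ near $\bar p$.*

**Proof:** (a) Put $r=\varphi_p(x)$. The ball $\mathbb B_{\kappa r}(x)$ contains a zero of $\varphi_p$, which is $L$-Lipschitz on $U$. Take the best point of an $r/(4L)$-net of this ball, and let $K$ exceed both $\kappa$ and the size of the net.

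(b) Let $\nu=(\nu_1,\nu_2)$ be a unit proximal normal at a point $(u,v)\in\operatorname{gph}F$ near $h_{\bar p}(\bar x)$. For small $s>0$, the Lipschitz-like property gives $u_s$ with $\|u_s-u\|\le\mu s\|\nu_2\|$ and
$$\big(u_s,\ v+s\nu_2+f(\bar p,u)-f(\bar p,u_s)\big)\in\operatorname{gph}F.$$
Put $\bar g:=\nu_1-D_xf(\bar p,u)^T\nu_2$. The normal inequality gives $s\|\nu_2\|^2+\langle\bar g,u_s-u\rangle\le o(s)$, so $\|\nu_2\|\le\mu\|\bar g\|$. Hence
$$1\le\|\nu_1\|+\|\nu_2\|\le(1+(L+1)\mu)\|\bar g\|.$$
For $(p,x)$ near $(\bar p,\bar x)$, every nearest point $\pi$ is near $h_{\bar p}(\bar x)$. Continuity of $D_xf$ then gives $\|g\|\ge c$ for a fixed $c>0$.

Put $\theta=1/(2L^2)$, $r=\varphi_p(x)\le1$ and $x'=x-\theta rg$. Then $\|x'-x\|\le r$, and
$$\varphi_p(x')\le r\|\nu-\theta Dh_p(x)g\|+\tfrac L2\theta^2r^2\|g\|^2\le r\big(1-\theta\|g\|^2+\theta^2L^2\|g\|^2\big)\le r\Big(1-\frac{c^2}{4L^2}\Big).$$
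Thus $K=\lceil6L^2/c^2\rceil$ steps suffice. ∎

Part (b) is a variant of the linear convergence argument for transversal sets in [10]. We can now give the semilocal theorem.

**Theorem 10** *Let $\mathcal G$ be a tame family of nonempty closed subsets of $\mathbb R^{n+m}$, and let $L,K\ge1$. There is $C=C(\mathcal G,L,K)$ with the following property.*

*Suppose that $\operatorname{gph}F\in\mathcal G$, that (4) holds, and that a descent procedure with constant $K$ is given. Let*
$$\varphi_p(x_0)\le1,\qquad\mathbb B_{3K\varphi_p(x_0)}(x_0)\subset U.$$
*Then every sequence generated by Algorithm 1 with $\bar Q=n+2+6KL$ converges to, or stops at, a point $x^*\in S(p)$, and*
$$\|x_k-x^*\|\le3K\varphi_p(x_k).\tag{5}$$
*Moreover, $\varphi_p(x_k)\le\varepsilon\varphi_p(x_0)$ after at most $C\log\log(1/\varepsilon)$ evaluations.*

**Proof:** Write $r_k=\varphi_p(x_k)$, and suppose inductively that $\mathbb B_{3Kr_k}(x_k)\subset U$.

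We first bound the inner loop. Suppose that $y_1,\dots,y_{n+2}$ all had residual greater than $r_k/Q$. The matrix $a_{ij}=\ell_{y_j}(y_i)/r_k$ has entries of modulus at most $1+6KL$, and it satisfies the other hypotheses of Lemma 5 by Steps 3 and 4. But its rank is at most $n+1$, because the $\ell_{y_j}$ are affine. So the loop ends, and each outer iteration uses at most $n+2+K$ evaluations.

In both success and failure, $\|x_{k+1}-x_k\|\le2Kr_k$ and $r_{k+1}\le r_k/4$. The balls $\mathbb B_{3Kr_k}(x_k)$ are therefore nested. They shrink to a zero $x^*$ of $\varphi_p$, which proves (5).

Put $w:=h_p(x^*)$. Consider a failure at index $k$, and write $r=r_k$ and $\delta=Q^{-3(n+2)}$. Since the descent procedure was used,
$$\|x^*-x_k\|\le Kr+3Kr/4\le2Kr.$$
As $\mathcal D$ is empty, some stored point $y$ satisfies $|\ell_y(x^*)|>\delta r$. Let $\pi,\nu$ belong to $y$ as in (3). Then
$$\ell_y(x^*)=\langle\nu,\ h_p(y)+Dh_p(y)(x^*-y)-\pi\rangle.$$
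Since $\|x^*-y\|\le4Kr$ and $w\in\operatorname{gph}F$, we obtain
$$|\ell_y(x^*)-\langle\nu,w-\pi\rangle|\le8LK^2r^2,\qquad\|\pi-w\|\le2\|h_p(y)-w\|\le8KLr.$$
Consequently $r\in(0,1]$ has at least one of the following properties:

(i) $16LK^2r>\delta$;

(ii) some $\pi\in\operatorname{gph}F$ and some unit proximal normal $\nu$ at $\pi$ satisfy $\|\pi-w\|\le8KLr$ and $|\langle\nu,\pi-w\rangle|>\delta r/2$.

These properties define a tame family of sets of $r$, indexed by the member of $\mathcal G$, by $w$ and by $Q$. We claim that it is sparse. Property (i) defines an interval of logarithmic length $\log(16LK^2/\delta)$. In (ii), the number $t=\|\pi-w\|$ lies in $(\delta r/2,\,8KLr]$ and belongs to the set of Lemma 6 with threshold $\delta/(16KL)$. For fixed $Q$, that set has bounded logarithmic measure and boundedly many components. This proves the claim.

The point $w$ is fixed along the whole sequence, so Lemma 4 applies and completes the proof. ∎

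**Corollary 11** *Let $F$ be tame with closed graph, and let the assumptions of Lemma 9(b) hold. There are neighborhoods of $\bar p$ and $\bar x$, and constants $\gamma>1$ and $k_0$, such that for all $p$ and $x_0$ in these neighborhoods every sequence of Algorithm 1 has a limit $x^*\in S(p)$ with*
$$\|x_k-x^*\|\le\exp(-\gamma^k)\qquad(k\ge k_0).$$
*Here the descent procedure is that of Lemma 9(b), and a sequence that stops is continued as a constant.*

**Proof:** Since $\varphi_p(x_0)\to0$ as $(p,x_0)\to(\bar p,\bar x)$, Theorem 10 applies on fixed neighborhoods. Solve its bound for $\varepsilon$ and use (5). ∎

**Remark 12** The order in Theorem 10 is optimal for deterministic methods, by a standard resisting-oracle argument (compare [14]). Take $n=m=1$ and $F\equiv\{0\}$. Fix a smooth $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$, and a small $\theta>0$. Start with $f(x)=x$, $c_0=0$ and $r_0=1$.

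Suppose that $f(x)=x-c_k$ on $I_k=(c_k-r_k,c_k+r_k)$, and put $r_{k+1}=\theta r_k^2$. Adding $\mp r_{k+1}\chi((x-c_k)/r_k)$ moves the root to $c_{k+1}=c_k\pm r_{k+1}$. The two possible intervals $I_{k+1}$ are disjoint, so one of them avoids the next query. Choose that one. Earlier answers are unchanged, $\frac12\le f'\le2$, and $f''$ stays uniformly bounded. Counting the output as one more query, the error after $k$ evaluations is at least $r_{k+1}=\theta^{2^{k+1}-1}$.

### 3.2 Convex problems without regularity

Now let $(\varphi_p)$ be any tame family of convex functions $\mathbb R^n\to\mathbb R$ with $|\varphi_p|\le1$ on $\mathbb B$. An evaluation returns a value and an arbitrary subgradient. We suppress $p$ and put
$$N:=n+1,\qquad R:=2N,\qquad\varphi^*:=\min_{\mathbb B}\varphi,$$
$$\psi(x,r):=\max\{\varphi(x)-r,\ \|x\|-1\},\qquad Z:=\{\psi\le0\}\subset\mathbb R^N.$$
One evaluation gives the value and a subgradient of $\psi$. For $t>0$, the cap $Z_t:=\{z\in Z:z_N\le\varphi^*+t\}$ is compact and convex, with nonempty interior. If $z^*$ is a lowest point of $Z$, then
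$$z^*+\omega(Z_t-z^*)\subset Z_{\omega t}\subset Z_t\qquad(0<\omega\le1).\tag{6}$$

A *frame* is a pair $(A,a)$, where $A$ is an invertible affine map of $\mathbb R^N$ and $a>\varphi^*$. Its *depth* is $t:=a-\varphi^*$. We associate with it
$$D:=A^{-1}Z,\qquad\zeta(y):=(Ay)_N,\qquad H:=\{\zeta\le a\},\qquad\xi:=\nabla\zeta.$$
The frame is *round* if $\mathbb B\subset D\cap H\subset R\mathbb B$. It is *rough* if $\frac12\mathbb B\subset D\cap H\subset6R\mathbb B$. The depth is the oscillation of $\zeta$ on $D\cap H$, so
$$t\ge2\|\xi\|\ \text{ for round frames},\qquad\|\xi\|\le t\le12R\|\xi\|\ \text{ for rough frames}.\tag{7}$$

If a frame is round and $A(0)=(x,r)$, then $x\in\mathbb B$ and $\varphi(x)\le\varphi^*+t$. So our task is to find round frames of small depth. The frame
$$Ay=y+2e_N,\qquad a=3\tag{8}$$
is round and has depth at most $4$.

We shall use John's theorem: a convex body in $\mathbb R^N$ has a unique inscribed ellipsoid of largest volume, and it lies in the dilate of that ellipsoid by $N$ about its center.

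**Lemma 13** *From a rough frame of depth $t$ one can compute a round frame of depth at most $2t/3$. The number of evaluations depends only on $n$.*

**Proof:** Put $\Omega=D\cap H$, and let $\eta>0$ be small in terms of $n$. Test the points of a cubic grid of mesh $\eta/(2\sqrt N)$ in $6R\mathbb B$ for membership in $\Omega$. The convex hull $\Pi$ of the accepted points satisfies $(1-\eta)\Omega\subset\Pi\subset\Omega$. In particular it contains $\frac14\mathbb B$.

Let $y_0$ minimize $\zeta$ on $\Pi$, and put $a'=(a+\zeta(y_0))/2$. Then $a'-\zeta(y_0)\ge\|\xi\|/4$, and
$$a'-\varphi^*\le t/2+3R\eta\|\xi\|\le2t/3.$$
Let $\Pi'$ and $\Omega'$ be the parts of $\Pi$ and $\Omega$ where $\zeta\le a'$. The set $\Pi'$ contains $(y_0+\Pi)/2$, hence a ball of radius $1/8$. If $y\in\Omega'$, moving $(1-\eta)y$ towards $y_0$ by the fraction $24R\eta$ gives a point of $\Pi'$. So $\Omega'\subset\Pi'+\frac18\mathbb B$ when $\eta$ is small.

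It follows that $\Omega'$ lies between the John ellipsoid of $\Pi'$ and its dilate by $2N$. Compose $A$ with an affine map of $\mathbb B$ onto this ellipsoid, and use the level $a'$. ∎

Faster progress comes from approximate symmetries of $Z$. For an affine vector field $V(y)=Wy+v$, put $\|V\|=\|W\|+\|v\|$, and let $\Phi_s$ be the flow of $y'=-V(y)$. Its linear part is $e^{-sW}$. Given a frame and $b\ge1$, let
$$\mathcal V:=\{V:\ \|V\|\le b,\ W^T\xi=\lambda\xi\text{ for some }\lambda\ge1\}.$$
For $Q\ge2$ put
$$\delta:=Q^{-3(N^2+N+1)}.$$
A *contact* is a pair $(z,\nu)$ such that
$$z\in D,\quad\|z\|\le\sqrt Q,\quad\|\nu\|=1,\quad\langle\nu,w-z\rangle\le\delta^3\ \text{ for all }w\in D.$$
A field $V$ *fits* this contact if $|\langle\nu,V(z)\rangle|\le\delta$. This is a linear condition on $V$, and it takes the place of the Newton equation.

**Lemma 14** *There are $b$ and $\bar Q$, depending only on $n$, with the following property. For $Q\ge\bar Q$, let $E(p,Q)$ be the set of depths of round frames for which no single $V\in\mathcal V$ fits all contacts. Then the family $E(p,Q)$ is sparse.*

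**Proof:** The family is tame by (T1).

Let $\mathcal T$ be the group of affine maps whose linear part is upper triangular with positive diagonal. Each $T\in\mathcal T$ is the time-one map $\Phi_1$ of a unique affine field with upper triangular linear part. This field is $-\log T$, where we take the principal logarithm of the $(N+1)\times(N+1)$ matrix of $T$. It depends continuously on $T$.

Let $J_t\in\mathcal T$ be the unique element taking $\mathbb B$ onto the John ellipsoid of $Z_t$. It is tame in $(p,t)$. Its last diagonal entry $\alpha_t$ satisfies $2\alpha_t\le t\le2N\alpha_t$.

Put $\theta=1/(10N)$ and let $\theta\le\omega\le1$. By (6), the map $J_t^{-1}J_{\omega t}$ sends $\mathbb B$ into $N\mathbb B$, and its inverse sends $\mathbb B$ into $(2N/\theta)\mathbb B$. All these maps therefore lie in a compact subset of $\mathcal T$ depending only on $n$. Fix a compact neighborhood $\mathcal C\subset\mathcal T$ of that subset. Note also that the last diagonal entry of $J_t^{-1}J_{\theta t}$ is at most $1/10$.

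Now fix $Q$, and put
$$j:=\lceil\delta^{-3/2}\rceil,\qquad\omega:=\theta^{1/j},\qquad T_t:=J_t^{-1}J_{\omega t},\qquad D^t:=J_t^{-1}Z.$$
Let $M$ be large and $\eta$ small, both depending only on $n$ and $Q$. Apply Lemma 3 to $T_t$ and to the numbers $\operatorname{dist}(y,D^t)$, where $y$ runs over a finite $\eta$-net of $M\mathbb B$. These numbers are bounded because $0\in D^t$. For all $t$ outside a set whose logarithmic measure is bounded independently of $p$, we obtain
$$\|T_{t'}-T_t\|\le\eta\quad(\theta t\le t'\le t),\qquad|\operatorname{dist}(y,D^t)-\operatorname{dist}(y,D^{\omega t})|\le3\eta\quad(y\in M\mathbb B).\tag{9}$$
We show that such a $t$ does not belong to $E(p,Q)$.

Write $T=T_t$. We have
$$T_tT_{\omega t}\cdots T_{\omega^{j-1}t}=J_t^{-1}J_{\theta t}.$$
For small $\eta$, (9) therefore shows that $T^j$ lies in $\mathcal C$ and has last diagonal entry at most $1/e$. So $V_0:=-\log(T^j)$ has norm bounded in terms of $n$ alone. Its linear part satisfies $W_0^Te_N=\lambda e_N$ with $\lambda\ge1$, and its flow at time $1/j$ is $T$. Since $D^{\omega t}=T^{-1}D^t$, the second part of (9) gives
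$$\operatorname{dist}(T^{\pm1}y,D^t)\le C(n)\eta\quad\text{if }y\in D^t\text{ and }y,T^{-1}y\in M\mathbb B.\tag{10}$$

Let $(A,a)$ be any round frame of depth $t$. The map $G=A^{-1}J_t$ and its inverse are bounded in terms of $n$, and $D=GD^t$. Transport $V_0$ by $G$. The resulting field $V$ satisfies $W^T\xi=\lambda\xi$ and $\|V\|\le b$, where $b\ge1$ depends only on $n$. This fixes $b$, and $V\in\mathcal V$.

With $M$ large and then $\eta$ small, (10) gives
$$\operatorname{dist}(\Phi_{\pm1/j}z,D)\le\delta^3\qquad(z\in D,\ \|z\|\le\sqrt Q).$$
For a contact $(z,\nu)$ it follows that $\langle\nu,\Phi_{\pm1/j}z-z\rangle\le2\delta^3$. On the other hand,
$$\|\Phi_{\pm1/j}z-z\pm V(z)/j\|\le C(n)\sqrt Q/j^2.$$
Using both signs, we obtain
$$|\langle\nu,V(z)\rangle|\le2j\delta^3+C(n)\sqrt Q/j\le(4+C(n)\sqrt Q)\,\delta^{3/2}\le\delta,$$
provided that $\bar Q$ is large in terms of $n$. Thus $V$ fits every contact. ∎

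The method does not know the field of Lemma 14. The next lemma shows that any guess either gives a large gain or produces a contact that rules the guess out. We increase $\bar Q=\bar Q(n)$ whenever necessary.

**Lemma 15** *Let a round frame of depth $t$, a number $Q\ge\bar Q$ and a field $V\in\mathcal V$ be given. With at most $C\log\log Q$ evaluations, where $C$ does not depend on $p$, the frame or $V$, one can compute either*

*(a) a rough frame of depth at most $Q^{-1/(8b)}t$, or*

*(b) a contact $(z,\nu)$ of the given frame with $|\langle\nu,V(z)\rangle|\ge1/Q$.*

**Proof:** Put $\tau:=(\log Q)/(4b)$ and $D_s:=\Phi_s^{-1}D$. For $0\le s\le\tau$ define
$$\rho_-(s):=1-\frac s{4\tau},\qquad\rho_+(s):=\Big(2+\frac s\tau\Big)R.$$
Fix a finite $1/(16R)$-net $\Sigma$ of the unit sphere. We say that the time $s$ *passes* if
$$\rho_-(s)e\in D_s\cap H\quad\text{and}\quad\rho_+(s)e\notin D_s\cap H\qquad\text{for all }e\in\Sigma.$$
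This test costs at most $2|\Sigma|$ evaluations, and the time $0$ passes.

If $s$ passes, then
$$\tfrac12\mathbb B\subset D_s\cap H\subset6R\mathbb B.\tag{11}$$
The first inclusion follows by convexity. For the second, suppose that $y\in D_s\cap H$ has norm greater than $6R$, and take $e\in\Sigma$ nearest to $y/\|y\|$. Then $\rho_+(s)e=\sigma y+w$ with $0<\sigma<1/2$ and $\|w\|\le3/16\le(1-\sigma)/2$. By the first inclusion this point lies in $D_s\cap H$, a contradiction.

*Case 1: $\tau$ passes.* The gradient of $\zeta\circ\Phi_\tau$ is $e^{-\lambda\tau}\xi$. Hence $H=\{\zeta\circ\Phi_\tau\le a'\}$ for a computable $a'$. By (11), the frame $(A\Phi_\tau,a')$ is rough. By (7), its depth is at most $6Re^{-\tau}t\le Q^{-1/(8b)}t$. This is (a).

*Case 2: $\tau$ does not pass.* Divide $[0,\tau]$ into $\lceil\tau^3\rceil$ equal parts, of length $\mu\le\tau^{-2}$. Bisection, with $O(\log\tau)$ tests, finds a grid time $s$ that passes while $s+\mu$ does not. Choose $e\in\Sigma$ and $\rho\in\{\rho_-,\rho_+\}$ for which the test fails at $s+\mu$, and put
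$$y:=\rho(s)e,\qquad y':=\Phi_\mu(\rho(s+\mu)e).$$
If $\rho=\rho_-$, then $y\in D_s$ and $y'\notin D_s$, because $\mathbb B\subset H$. If $\rho=\rho_+$, then $y'\in D_s$ and $\rho(s+\mu)e\in H$. In that case $y\in H$ by convexity, and so $y\notin D_s$.

Thus exactly one end of the segment $A\Phi_s[y,y']$ lies in $Z$. The restrictions of the functions $\psi$ to parametrized lines form a tame family. Apply Lemma 7 on this segment with accuracy $\delta^3/Q$, at a cost of $O(\log\log Q)$ evaluations. Since $\Phi_s[y,y']$ has length at most $Q$, we obtain on it points
$$z\in D,\qquad z^+\notin D,\qquad\|z-z^+\|\le\delta^3.$$
Normalize a subgradient of $\psi\circ A$ at $z^+$ to a unit vector $\nu$. Then $\langle\nu,w-z^+\rangle<0$ for all $w\in D$. Also $\|z\|\le C(n)e^{b\tau}\le\sqrt Q$. So $(z,\nu)$ is a contact.

It remains to estimate $\langle\nu,V(z)\rangle$. Below, the constants in $O(\cdot)$ depend only on $n$. Put $y^+:=\Phi_s^{-1}z^+$, and let $\tilde\nu$ be the unit vector in the direction of $e^{-sW^T}\nu$. Then
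$$\langle\tilde\nu,w-y^+\rangle<0\qquad(w\in D_s).\tag{12}$$
By (11), $\langle\tilde\nu,y^+\rangle\ge1/2$. Since $y^+=y+O(\mu)$ and $\rho\le3R$, this gives $\langle\tilde\nu,e\rangle\ge1/(12R)$. Moreover,
$$(y'-y)/\mu=\rho'e-V(y^+)+O(\mu),\tag{13}$$
where $\rho'$ is the constant slope of $\rho$.

If $\rho=\rho_-$, then $\rho'=-1/(4\tau)$, and (12) with $w=y$ gives $\langle\tilde\nu,y'-y\rangle>0$. By (13),
$$\langle\tilde\nu,V(y^+)\rangle\le-\frac1{48R\tau}+O(\tau^{-2}).$$
If $\rho=\rho_+$, then $\rho'=R/\tau$, and (12) with $w=y'$ gives $\langle\tilde\nu,y'-y\rangle<0$. By (13),
$$\langle\tilde\nu,V(y^+)\rangle\ge\frac1{12\tau}-O(\tau^{-2}).$$
In both cases the modulus is at least $1/(100R\tau)$ when $\bar Q$ is large.

Finally, $V(z^+)=e^{-sW}V(y^+)$ and $\|e^{-sW^T}\nu\|\ge e^{-b\tau}=Q^{-1/4}$. Therefore
$$|\langle\nu,V(z)\rangle|\ge\frac{Q^{-1/4}}{100R\tau}-b\delta^3\ge\frac1Q.$$
This is (b). ∎

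**Algorithm 2** (Newton-type method with affine rescaling)

Step 1. Take the frame (8) and put $Q:=\bar Q$.

Step 2. Start an empty list of contacts for the current frame.

Step 3. Choose $V\in\mathcal V$ that fits all listed contacts. If there is none (*failure*), replace the frame using Lemma 13, put $Q:=\max\{\bar Q,\sqrt Q\}$, and go to Step 2.

Step 4. Apply Lemma 15 to $V$. If it returns a contact, add this contact to the list and go to Step 3.

Step 5. (*Success*) Apply Lemma 13 to the rough frame returned in Step 4, and take the result as the current frame. Put $Q:=Q^2$ and go to Step 2.

The current iterate consists of the first $n$ coordinates of $A(0)$. The algorithm depends only on $n$.

**Theorem 16** *Let $(\varphi_p)$ be a tame family of convex functions $\mathbb R^n\to\mathbb R$ with $|\varphi_p|\le1$ on $\mathbb B$. There is a constant $C$ such that, for every $p$ and every $\varepsilon\in(0,10^{-2})$, each run of Algorithm 2 produces $x\in\mathbb B$ with*
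$$\varphi_p(x)\le\min_{\mathbb B}\varphi_p+\varepsilon$$
*after at most $C(\log\log(1/\varepsilon))^2$ evaluations.*

**Proof:** Call the work between two visits to Step 2 a cycle. Put $k=N^2+N+1$; we may assume that $\bar Q\ge k$.

Suppose that one cycle produced fields $V_1,\dots,V_k$ and corresponding contacts $(z_1,\nu_1),\dots,(z_k,\nu_k)$. Consider the matrix
$$a_{ij}:=\langle\nu_j,V_i(z_j)\rangle.$$
Its entries have modulus at most $b(1+\sqrt Q)\le Q$. Lemma 15 gives $|a_{ii}|\ge1/Q$, and Step 3 gives $|a_{ij}|\le\delta=Q^{-3k}$ for $i>j$. By Lemma 5 the matrix is nonsingular. This is impossible, since the affine fields form a space of dimension $k-1$.

Hence a cycle calls Lemma 15 at most $k$ times, and it costs $O(\log\log Q)$ evaluations.

A successful cycle multiplies the depth by at most $Q^{-1/(8b)}$. A failed cycle multiplies it by at most $2/3$, and it can occur only when the depth lies in the set $E(p,Q)$ of Lemma 14. By Lemma 4, the depth falls from at most $4$ to at most $\varepsilon$ in $O(\log\log(1/\varepsilon))$ cycles, and $\log Q=O(\log(1/\varepsilon))$ in each of them. All constants are independent of $p$. Multiplying the two bounds proves the theorem. ∎

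**Corollary 17** *Suppose that each $S(p)$ meets $\mathbb B$ and is the zero set of a convex function $\varphi_p:\mathbb R^n\to[0,\infty)$. Suppose that these functions belong to one tame family and are uniformly bounded on $\mathbb B$. Then there are $c>0$ and $k_0$, independent of $p$, such that after $k\ge k_0$ evaluations the iterate $x$ of Algorithm 2, applied to the normalized residual, satisfies*
$$\varphi_p(x)\le\exp\big(-e^{c\sqrt k}\big).$$
*For each fixed $p$, the same estimate holds for $\operatorname{dist}(x,S(p))$, with constants that may depend on $p$.*

**Proof:** The depths decrease, so the first statement follows by solving the bound in the proof of Theorem 16 for $\varepsilon$. For the second, the Łojasiewicz inequality [8] gives $\operatorname{dist}(x,S(p))\le C_p\varphi_p(x)^{\theta_p}$ on $\mathbb B$ for some $\theta_p>0$. ∎

Convex residuals from one tame family arise in two standard ways.

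- If $F$ is tame with closed convex graph and each $f(p,\cdot)$ is affine, the residual (2) can be used.
- If $F\equiv\mathcal K$ is a tame closed convex cone, $f$ is tame and each $f(p,\cdot)$ is $\mathcal K$-convex, one can use $\operatorname{dist}(-f(p,x),\mathcal K)$.

In particular, Corollary 17 covers all normalized linear matrix inequalities of given size that are solvable in $\mathbb B$, however degenerate. The constants in the residual estimate then depend only on the number of variables and the matrix size.

## 4 Concluding Remarks

For tame data, convergence that is both fast and uniform in the parameter does not require solving linearized generalized equations. A uniform error bound gives the optimal order $\log\log(1/\varepsilon)$, and convexity alone gives $(\log\log(1/\varepsilon))^2$.

These two hypotheses cannot both be dropped. Let $\chi(s)=(3s-s^3)/2$ for $|s|\le1$ and $\chi(s)=\operatorname{sign}s$ otherwise. Take $F\equiv\{0\}$ and
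$$f(p,x)=p_2^2\,\chi\big((x-p_1)/p_2\big),\qquad|p_1|\le1,\quad0<p_2\le1.$$
This family is semialgebraic and satisfies (4). An evaluation farther than $p_2$ from $p_1$ shows only on which side $p_1$ lies. A deterministic method therefore needs $\log_2(1/p_2)-O(1)$ evaluations, for some $p_1$, to reach the residual $p_2^2/2$. Tameness cannot be dropped from Theorem 16 either, since general convex functions require order $\log(1/\varepsilon)$ evaluations [14].

Our bounds count evaluations only. The auxiliary computations, namely explicit convex problems of bounded size and matrix exponentials, are taken to be exact. The constants are not explicit, and Algorithm 2 as stated uses grids whose size is at least exponential in $n$, so we make no claim about practical efficiency. We do not know whether the square in Theorem 16 can be removed.
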